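# TIGHT WORST-CASE INAPPROXIMABILITY OF BEST SUBSET SELECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well best subset selection can be approximated in polynomial time when the design matrix is arbitrary, and possibly very ill-conditioned. If $k$ of the $p$ regressors fit the data, then $\lfloor p/(k+1)\rfloor$ regressors can be discarded without losing that fit, by trying $k+1$ disjoint blocks. We prove that this rule has the optimal exponent. For fixed $0<\varepsilon<\alpha<1$, even if $p^\alpha$ regressors fit almost perfectly, it is NP-hard to discard $p^{1-\alpha+\varepsilon}$ regressors and keep a non-negligible part of the fit. For AIC, BIC and HQIC, with penalty $\lambda$ per regressor, it follows that additive error $\lambda(p-2\sqrt p+2)$ is attainable, while $\lambda(p-p^{1/2+\varepsilon})$ is NP-hard. The main step shows that the sparsest real solution of a linear system in $p$ unknowns is NP-hard to approximate within $p^{1-\varepsilon}$.

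## 1. Introduction

Let $X\in\mathbb R^{n\times p}$ be a design matrix with $n>p$, let $y\in\mathbb R^n$ be a response vector, and write $\mathrm{RSS}(\beta)=\|y-X\beta\|_2^2$. Best subset selection seeks coefficients $\beta$ for which both $\mathrm{RSS}(\beta)$ and the number $\|\beta\|_0$ of nonzero entries are small. The problem is NP-hard (Natarajan 1995), although mixed-integer optimization solves many instances of practical size (Bertsimas et al. 2016).

**Criteria.** The two goals are usually balanced by an information criterion. Gómez and Prokopyev (2019) observed that the standard criteria all lead to the fractional problem

$$\min_{\beta\in\mathbb R^p}\ \frac{\mathrm{RSS}(\beta)}{g(\|\beta\|_0)},\tag{1}$$

where $g$ is positive and non-increasing.

- **MSE** (equivalently, adjusted $R^2$): $g(x)=n-x$.
- **AIC, BIC, HQIC:** the criterion is $n\ln(\mathrm{RSS}(\beta)/n)+\lambda\|\beta\|_0$, with $\lambda=2$, $\ln n$ and $2\ln\ln n$, respectively. Thus $g(x)=\exp(-\lambda x/n)$.
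- **AICc** (for $n\ge p+2$): $g(x)=\exp(-2x/(n-x-1))$.

In their experiments, solving (1) directly was much faster than solving a cardinality-constrained problem for each model size. The fractional form also shows that (1) has an approximation guarantee independent of the data, since the full model is within a factor $g(0)/g(p)$ of optimal. That guarantee involves no selection at all. This paper asks how much more an efficient method can guarantee.

**Contributions and outline.** Assuming only P $\ne$ NP, we determine, up to a factor $p^\varepsilon$, how many regressors can be safely discarded in polynomial time in the worst case. This gives the approximation thresholds of the five criteria. For MSE and AICc we require $n-p$ to be at least a fixed positive power of $p$. The proofs rest on a hardness theorem for sparse solutions of real linear systems, which does not use the PCP theorem.

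Section 2 states the results and compares them with earlier work. Section 3 treats linear systems, Section 4 passes to regression, and Section 5 concludes.

## 2. Approximation thresholds

All reductions below are deterministic and run in polynomial time. We write $[m]=\{1,\dots,m\}$ and $\log=\log_2$.

### 2.1. Block deletion

For each $k\in\{0,\dots,p-1\}$, partition the regressors into $k+1$ blocks of size at least $\lfloor p/(k+1)\rfloor$. For each block, compute the least squares fit that omits it. Together with the full model, this gives $O(p^2)$ candidates.

**Proposition 1.** *For every $\beta$ with $\|\beta\|_0=k$, some candidate omits at least $\lfloor p/(k+1)\rfloor$ regressors and has residual sum of squares at most $\mathrm{RSS}(\beta)$. In particular, the best candidate is within $\lambda(p-2\sqrt p+2)$ of the optimal AIC, BIC or HQIC value.*

*Proof.* If $k=p$, take the full model. Otherwise, one of the $k+1$ blocks misses the support of $\beta$. The second claim follows from $k+\lfloor p/(k+1)\rfloor\ge 2\sqrt p-2$. ∎

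### 2.2. Lower bounds

**Theorem 1.** *Fix $\varepsilon\in(0,1/2)$. Given a feasible system $Ax=b$ with integer data and $p$ real unknowns, where $p$ is a power of two, it is NP-hard to distinguish between the following cases.*

- *(Yes) Some solution has $\|x\|_0\le p^{\varepsilon}$.*
- *(No) Every solution has $\|x\|_0>p^{1-\varepsilon}$.*

In the next two statements, $n=n(p)>p$ is any polynomially bounded function computable in time polynomial in $p$, and $\delta=16^{-p}$.

**Theorem 2.** *Fix $0<\varepsilon<\alpha<1$. Consider rational data $(X,y)$ such that $X$ has rank $p$, the full model has $\mathrm{RSS}=1$, and $\|y\|_2^2=1+1/\delta$. It is NP-hard to distinguish between the following cases.*

- *(Yes) Some $\beta$ with $\|\beta\|_0\le p^\alpha$ has $\mathrm{RSS}(\beta)\le1+\delta$.*
- *(No) Every $\beta$ with at least $p^{1-\alpha+\varepsilon}$ zero entries has $\mathrm{RSS}(\beta)\ge\|y\|_2^2-\delta$.*

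In the first case, a small model is essentially as good as the full one. In the second, every model that omits $p^{1-\alpha+\varepsilon}$ regressors is essentially as bad as the empty one. By Proposition 1, the exponent $1-\alpha$ cannot be lowered unless P = NP.

**Corollary 1.** *Assume P $\ne$ NP and fix $\varepsilon\in(0,1/2)$.*

*(a) No polynomial-time algorithm minimizes AIC, BIC or HQIC within additive error $\lambda(p-p^{1/2+\varepsilon})$.*

*(b) If $n\ge p+p^c$ for a constant $c>0$, then no polynomial-time algorithm solves (1) for MSE or AICc within a factor $(g(0)/g(p))^{1-\varepsilon}$.*

For example, when $n=2p$ the full model is a 2-approximation for MSE, and every smaller constant is NP-hard to achieve.

### 2.3. Comparison with existing results

Amaldi and Kann (1998), building on Arora et al. (1997), excluded a factor $2^{\log^{1-\varepsilon}p}$ for sparsest real solutions, assuming that NP has no quasi-polynomial algorithms. Foster et al. (2015) excluded the same factor for regression with a polynomially relaxed error, under a randomized version of that assumption. Theorems 1 and 2 raise the factor to $p^{1-\varepsilon}$ and weaken the assumption to P $\ne$ NP.

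For penalized regression, Chen et al. (2019) excluded additive errors of order $n^{c_1}p^{c_2}$ with $c_1+c_2<1$. Bhattiprolu et al. (2024) study the homogeneous problem. Lin et al. (2026) prove lower bounds in terms of the condition number under a small-set expansion hypothesis.

Discarding regressors amounts to satisfying equations $\beta_i=0$ on an affine space. Feige and Reichman (2006) proved nearly linear hardness factors for maximizing the number of satisfied rational equations. Guruswami and Raghavendra (2009) proved that satisfying an $\varepsilon$ fraction is hard even when a $1-\varepsilon$ fraction is satisfiable. Their theorem and our Section 4.2 would already give the leading term $(1-\varepsilon)\lambda p$ in Corollary 1(a). These results do not give the trade-off in Theorem 2 or the exponent $1/2$.

For the closest vector problem, Dinur et al. (2003) obtained almost-polynomial factors. OpenAI (2026) obtained polynomial factors for that problem and for binary decoding, by imposing Reed–Solomon constraints on indicator tables. Those constraints hold in characteristic two and do not apply to real coefficients. We make no claim of priority for codes or lattices.

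Several of our tools are borrowed. Signed measures on local views and recursive degree reduction come from Dinur et al. (2003), and row–column comparisons from Arora and Safra (1998). Lemma 1 is a vector-valued form of the expander theorem of Kalev and Ta-Shma (2022), and its proof follows theirs. We also use expander sketches (Berinde et al. 2008), decoding by repeated support reduction (Sipser and Spielman 1996), and self-composition (Arora et al. 1997). Umans (1999) used dispersers to obtain polynomial gaps for monotone circuit problems.

## 3. Sparse solutions of linear systems

We reduce from satisfiability of a 3-CNF formula with at most $N$ variables and at most $N$ clauses. Fix an integer $c\ge1$ and put $K=N^c$. Throughout, $N$ is sufficiently large in terms of all fixed constants.

Sections 3.1–3.3 produce a system of polynomial size that separates sparsity $N^{14}$ from sparsity $K$. The exponent 14 does not depend on $c$. Section 3.4 uses this fact to make the gap almost as large as the number of unknowns.

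### 3.1. Sketches

A *measure* on a finite set $\Omega$ is a vector $\mu\in\mathbb R^\Omega$, with entries of either sign. Its *atoms* are the elements of its support. For a map $\phi$ on $\Omega$, the image measure $\phi\mu$ assigns to each value the total weight of its preimages. Thus $\|\phi\mu\|_0\le\|\mu\|_0$.

An element of $T\subseteq\Omega$ is *isolated* by $\phi$ if no other element of $T$ has the same image. An atom that is isolated in the support of $\mu$ gives an atom of $\phi\mu$ with the same weight.

**Lemma 1.** *Let $q$ be prime, $\mathcal A\subseteq\mathbb F_q$, and let $d,h,s$ be positive integers with $d,h\le q$. Let $T$ be a set of polynomials in $t$ of degree less than $d$, with coefficients in a finite $\mathbb F_q$-vector space $\Sigma$. Suppose $h^s>|\mathcal A||T|$. Then there are at most $2dhs|T|$ pairs $(f,a)\in T\times\mathcal A$ such that $f$ is not isolated by reduction modulo $(t-a)^s$.*

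*Proof.* We may assume $T\neq\emptyset$ and $|\mathcal A|>dhs$. Identify $\Sigma$ with an extension field of $\mathbb F_q$. For $Q\in\Sigma[Y_0,\dots,Y_{s-1}]$, write $Q[f]=Q(f,f',\dots,f^{(s-1)})$.

Counting dimensions gives a nonzero $Q$, of degree less than $h$ in each variable, with $Q[f](a)=0$ for all $(f,a)\in T\times\mathcal A$. Since $\deg Q[f]<dhs$, we have $Q[f]=0$ for every $f\in T$.

Put $Q_0=Q$. Obtain $Q_{i+1}$ by differentiating $Q_i$ with respect to the variable of highest index occurring in it. Since $h\le q$, the sequence ends with a nonzero constant. The *type* of $f$ is the least $i$ with $Q_{i+1}[f]\ne0$. Call $(f,a)$ *regular* if $Q_{i+1}[f](a)\ne0$ for this $i$. There are at most $dhs|T|$ irregular pairs.

Suppose $(f,a)$ and $(\tilde f,a)$ are regular, $f\ne\tilde f$, and $f\equiv\tilde f$ modulo $(t-a)^s$. Then $Q_l[f](a)=Q_l[\tilde f](a)$ for all $l$, so $f$ and $\tilde f$ have the same type $i$. Let $Y_j$ be the highest variable of $Q_i$, and let $r$ be the order of vanishing of $f-\tilde f$ at $a$. Then $j<s\le r<q$.

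Expand $Q_i[f]-Q_i[\tilde f]$ in the derivatives of $f-\tilde f$. The term $Q_{i+1}[\tilde f]\,(f-\tilde f)^{(j)}$ vanishes at $a$ to order exactly $r-j$. Every other term vanishes to higher order. This contradicts $Q_i[f]=Q_i[\tilde f]=0$.

Hence, for each $a$, a residue class contains at most one regular element. At least half of the non-isolated pairs are therefore irregular. ∎

**Lemma 2.** *Fix $\gamma\in(0,1]$. Given integers $d,\kappa\ge2$, one can efficiently construct an integer $w\le(d\log\kappa)^{O(1)}$, an abelian group $G$ with $w|G|\le w^5\kappa^{1+\gamma}$, and homomorphisms $H_1,\dots,H_w:\mathbb Z^d\to G$ such that*

$$\sum_{a=1}^w\|H_a\mu\|_0\ge\|\mu\|_0\tag{2}$$

*for every measure $\mu$ on $\{0,1\}^d$ with at most $\kappa$ atoms.*

*Proof.* Put $r=\lceil\log\kappa\rceil+3$ and $h=\lceil(8dr)^{1/\gamma}\rceil$. Choose a prime $w\in[4drh,8drh]$, so that $w\le h^{1+\gamma}$. Let $s$ be the least integer with $h^s>w\kappa$. Then $s\le r$ and $w^s\le(hw\kappa)^{1+\gamma}\le w^4\kappa^{1+\gamma}$.

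Read a vector as the coefficient list of a polynomial over $\mathbb F_w$, and let $H_a$ be reduction modulo $(t-a)^s$. Since $2dhs\le w/2$, Lemma 1 shows that at least $w\|\mu\|_0/2$ pairs consisting of an atom and a point are isolated. ∎

We call $(H_a\mu)_{a\in[w]}$ the *sketch* of $\mu$. Restricting to any $m\le2^d$ strings gives a 0–1 matrix $E$ with $m$ columns, $w$ ones per column, and at most $w^5\kappa^{1+\gamma}$ rows, such that

$$\|Ex\|_0\ge\|x\|_0\quad\text{whenever }\|x\|_0\le\kappa.\tag{3}$$

In particular, any $\kappa$ columns of $E$ are linearly independent.

### 3.2. Marginal systems

A *marginal system* has finitely many *views* $v$, each with a finite set of *labels* and an unknown measure $\mu_v$ on that set. Its constraints have the form $\mu_{v'}=\phi\mu_v$ for given maps $\phi$. We may also forbid some labels from being atoms, and require one view to have total weight 1.

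The *size* of a solution is $\sum_v\|\mu_v\|_0$. A solution is *pure* if every $\mu_v$ is a unit point mass.

**Proposition 2.** *The formula can be transformed in polynomial time into a marginal system with the following properties.*

*(i) There are at most $N^{13+o(1)}$ views and constraints, and every view occurs in a constraint.*

*(ii) The bit lengths of the labels, and the sizes of circuits for the maps and for recognizing permitted labels, are at most $\exp(O((\log\log N)^2))$.*

*(iii) If the formula is satisfiable, there is a pure solution. Otherwise, there is no solution of size at most $K$.*

Fix a prime $q\in[N^3,2N^3]$, and put $s=\lceil\log(4Kq)\rceil+1=O(\log N)$. Lemma 1 then applies with $h=2$ to every set of at most $4K$ polynomials of degree less than $N^2$.

We first show how to glue measures on rows and columns. Let $2\le e\le N$, and choose $\mathcal A\subseteq\mathbb F_q$ of size $P=80e^2s$. Let $\mathcal M'$ be a list of monic polynomials in $\mathbb F_q[t]$ that includes

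$$(t-a)^s\quad\text{and}\quad(t-a)^s(t-i),\qquad a\in\mathcal A,\ i\in[e].\tag{4}$$

On $\Sigma[t,u]$, let $R_m$ denote reduction modulo $m(t)$, and let $J_a$ denote reduction modulo $(u-a)^s$. A *column at $a$* is a polynomial of degree less than $e$ in $t$, with coefficients in $\Sigma[u]/((u-a)^s)$. A *row at $m$* is a polynomial of degree less than $e$ in $u$, with coefficients in $\Sigma[t]/(m)$.

**Lemma 3.** *For $a\in\mathcal A$ and $m\in\mathcal M'$, let $\nu_a$ be a measure on columns at $a$ and $\rho_m$ a measure on rows at $m$. Suppose $\sum_a\|\nu_a\|_0\le K$, each $\|\rho_m\|_0\le K$, and*

$$R_m\nu_a=J_a\rho_m\qquad\text{for all }a,m.\tag{5}$$

*Then there is a measure $\mu$ on polynomials of degree less than $e$ in each of $t$ and $u$ such that $\nu_a=J_a\mu$, $\rho_m=R_m\mu$, and $\|\mu\|_0\le\sum_a\|\nu_a\|_0$.*

*Proof.* We subtract the images of one point mass at a time, decreasing $\sum_a\|\nu_a\|_0$ in each round. This preserves (5). There are at most $K$ rounds, so $\|\rho_m\|_0\le2K$ throughout.

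Put $\eta=1/(20e)$. By Lemma 1, for any set of at most $4K$ rows or columns, at most an $\eta$ fraction of the pairs consisting of an element and a point of $\mathcal A$ are non-isolated. Let $S=P^{-1}\sum_a\|\nu_a\|_0$. By (5),

$$(1-\eta)\|\rho_m\|_0\le P^{-1}\sum_a\|J_a\rho_m\|_0\le S,\qquad\text{so}\qquad\|\rho_m\|_0\le(1+2\eta)S.\tag{6}$$

If $S=0$, all the measures vanish and we are done. Suppose $S>0$.

*Choosing a reference row.* There are $PS$ pairs $(a,\omega)$ with $\omega$ an atom of $\nu_a$. By averaging, there is a modulus $m_0=(t-a_0)^s$ such that, for at least $(1-\eta)PS$ pairs, $\omega$ is isolated in the support of $\nu_a$ by $R_{m_0}$. Call these pairs *clean*. By (5),

$$\|\rho_{m_0}\|_0\ge(1-\eta)S.\tag{7}$$

For $i\in[e]$, let $m_i=m_0\cdot(t-i)$. The measure $R_{m_0}\rho_{m_i}-\rho_{m_0}$ has at most $4K$ atoms and is annihilated by every $J_a$, so it is zero. Hence, for each atom $\xi$ of $\rho_{m_0}$, we can choose an atom $\xi_i$ of $\rho_{m_i}$ with $R_{m_0}\xi_i=\xi$.

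Call the unchosen atoms of $\rho_{m_i}$ *spare*. By (6) and (7), there are at most $3\eta S$ spare atoms for each $i$. Let $F_\xi$ be the polynomial of degree less than $e$ in each variable determined by

$$F_\xi(i,u)=\xi_i(i,u),\qquad i\in[e].$$

*Discarding exceptional pairs.* Discard a clean pair $(a,\omega)$ if either of the following holds.

- $R_{m_0}\omega=J_aR_{m_0}\zeta$ for some spare atom $\zeta$.
- $R_{m_0}\omega=J_a\xi$ for some atom $\xi$ of $\rho_{m_0}$ that is not isolated by $J_a$.

For fixed $a$, the clean pairs have distinct values of $R_{m_0}\omega$. The first rule therefore discards at most $3e\eta PS$ pairs, and the second at most $2\eta PS$. At least $(1-3(e+1)\eta)PS\ge\frac34PS$ pairs survive.

*Identifying the surviving columns.* Let $(a,\omega)$ survive. Then $R_{m_0}\omega$ is an atom of $J_a\rho_{m_0}$ of weight $\nu_a(\omega)$. It has exactly one preimage $\xi$ among the atoms of $\rho_{m_0}$, so $\rho_{m_0}(\xi)=\nu_a(\omega)$.

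The atom $\omega$ is also isolated by $R_{m_i}$. Hence $R_{m_i}\omega=J_a\zeta$ for some atom $\zeta$ of $\rho_{m_i}$. This atom is not spare, and the uniqueness of $\xi$ gives $\zeta=\xi_i$. Thus $\omega$ and $J_aF_\xi$ agree at $t=1,\dots,e$, and so $\omega=J_aF_\xi$.

By (6), there are fewer than $\frac32S$ atoms $\xi$. One of them therefore arises from more than $P/2$ surviving pairs, and these have distinct values of $a$. Subtract the images of the point mass at $F_\xi$ with weight $\rho_{m_0}(\xi)$. This deletes an atom from more than half of the $\nu_a$, and adds at most one atom to each of the others. Hence $\sum_a\|\nu_a\|_0$ decreases. ∎

*Proof of Proposition 2.* Let $d$ be of the form $2^{2^i}$, let $\Sigma$ be a finite $\mathbb F_q$-vector space, and let $\mathcal M$ be a nonempty list of monic polynomials of degree at most $s+3$. We construct a marginal system $\mathcal G(d,\Sigma,\mathcal M)$. For each $m\in\mathcal M$ it has a distinguished view, called a *port*, carrying a measure $\pi_m$ on $\Sigma[t]/(m)$. It will have two properties.

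- **(C)** For each $f\in\Sigma[t]$ of degree less than $d$, there is a pure solution in which every $\pi_m$ is concentrated at $R_mf$.
- **(S)** For each solution of size $K'\le K$, there is a measure $\mu$ on such polynomials with $\|\mu\|_0\le K'$ and $\pi_m=R_m\mu$ for all $m$.

For $d=2$, use one additional view carrying $\mu$, with the constraints $\pi_m=R_m\mu$.

For $d=e^2$, write $f(t)=F(t,t^e)$, where $F$ has degree less than $e$ in each variable. Let $\mathcal M'$ consist of $\mathcal M$ and the moduli (4). Let $\chi_m$ be the characteristic polynomial of multiplication by $t^e$ on $\mathbb F_q[t]/(m)$. Then $\deg\chi_m=\deg m$ and $\chi_m(t^e)\equiv0$ modulo $m$. Use the following disjoint subsystems and links.

1. For each $a\in\mathcal A$, take the system of degree $e$ for columns at $a$, with moduli $\mathcal M'$.
2. For each $m\in\mathcal M'$, take the system of degree $e$ for rows at $m$, with moduli $\chi_m(u)$ and $(u-a)^s$, $a\in\mathcal A$.
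3. Equate port $m$ of column $a$ with port $(u-a)^s$ of row $m$.
4. For $m\in\mathcal M$, require $\pi_m$ to be the image of port $\chi_m$ of row $m$ under the substitution $u=t^e$.

Property (C) follows by using the reductions of $F$. For (S), induction supplies measures $\nu_a$ and $\rho_m$ satisfying the hypotheses of Lemma 3. Take the resulting measure and substitute $u=t^e$.

Let $Z(d)|\mathcal M|$ bound the number of views and constraints. We can take $Z(2)=3$. Since $|\mathcal M'|\le3Pe|\mathcal M|$, we can take

$$Z(e^2)=O(P^2e)\,Z(e)=O(e^5s^2)\,Z(e).$$

The product of the successive values of $e$ is less than $d$, so $Z(d)\le d^5s^{O(\log\log d)}$. Each of the $\log\log d$ levels multiplies $\dim\Sigma$ by at most $s+3$, and all maps are $\mathbb F_q$-linear.

Now choose $d=2^{2^i}\in[N,N^2]$ and $\Sigma=\mathbb F_q$. Interpret $f(1),\dots,f(N)$ as the values of the Boolean variables. For each clause $C$ and each $a\in[5ds]$, include the modulus

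$$(t-a)^s\prod_{i\in C}(t-i),$$

where the product runs over the variables of $C$. At this port, forbid every label whose values at those variables fail to be Boolean or fail to satisfy $C$. Require one port to have total weight 1.

There are at most $5Nds$ moduli, so the estimates above give (i) and (ii). A satisfying assignment gives a pure solution by interpolation and (C).

Conversely, a solution of size at most $K$ gives a measure $\mu$ by (S), and $\mu\ne0$ because its total weight is 1. Let $\mu_C$ be its restriction to the polynomials whose values are forbidden for clause $C$. Its image at each port of $C$ vanishes. Hence its reduction modulo $(t-a)^s$ vanishes for all $a\in[5ds]$. Lemma 1 allows at most $4ds\|\mu_C\|_0$ non-isolated pairs, so $\mu_C=0$. Every atom of $\mu$ therefore satisfies every clause. ∎

### 3.3. Linearization

The label sets in Proposition 2 are too large to list. We replace each measure by its sketch, and add linear equations forcing every sparse solution to consist of true sketches.

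**Proposition 3.** *The formula can be transformed in polynomial time into an integer system $Ax=b$ with the following properties. If the formula is satisfiable, some solution has $\|x\|_0\le N^{14}$. Otherwise, no real solution has $\|x\|_0\le K$.*

*Proof.* Start from Proposition 2 and pad all labels to a common length. For a constraint $\mu_{v'}=\phi\mu_v$, introduce a Boolean variable for each circuit gate. This gives a 3-CNF formula $\Phi$ whose satisfying assignments consist of a permitted label of $v$, its permitted image under $\phi$, and auxiliary bits.

We may assume that every such $\Phi$ has $D$ variables and at most $D$ clauses, where $D\le\exp(O((\log\log N)^2))$ is a power of two. Regard labels as elements of $\{0,1\}^D$ by appending zeros.

Apply Lemma 2 with $d=D$, $\kappa=K^2$ and $\gamma=1$. Give each view $v$ a vector of unknowns $z_v$, intended to be the sketch of $\mu_v$. The normalization is a linear equation in one of these vectors. For each constraint we add the following subsystem.

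*Extended sketches.* For each $a\in[w]$, consider these homomorphisms of $\omega\in\mathbb Z^D$:

- the map $H_a\omega$;
- the map $H_a$ applied to each of the two labels contained in $\omega$;
- the map $(H_a\omega,\ \omega_C\bmod2)$, for each clause $C$ of $\Phi$, where $\omega_C$ lists the variables of $C$.

There are $W\le(D+3)w$ such maps $L$. All may be regarded as taking values in $G\times\mathbb Z_2^3$. Let $V(\omega)\in\{0,1\}^m$, with $m=8W|G|$, be the indicator vector of the pairs $(L,L\omega)$. Extend $V$ linearly to measures. By (2), $\|V\mu\|_0\ge\|\mu\|_0$ whenever $\|\mu\|_0\le K^2$.

Define a linear map from $m\times m$ matrices to $\mathbb R^m$ by

$$\Lambda(M)_{L,x}=\sum_{x_1+x_2=x}M_{(L,x_1),(L,x_2)}.$$

Then

$$\Lambda\big(V(\omega)V(\omega')^{\top}\big)=V(\omega+\omega').\tag{8}$$

*Equations.* Put $B=K^3$. By (3), after adding zero rows, there is a $B\times Bm$ matrix $E$ in which any $K$ columns are independent and each column has $w'=(\log N)^{O(1)}$ ones.

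Form the binary tree of dyadic intervals $I\subseteq[D]$. Each node has unknown vectors $z_{I,1},\dots,z_{I,B}\in\mathbb R^m$. We impose the following equations.

1. An internal node also has unknown $m\times m$ matrices $M_{I,1},\dots,M_{I,B}$, with $z_{I,i}=\Lambda(M_{I,i})$.
2. List the $Bm$ columns of these matrices. The $B$ vectors of the left child are their linear combinations with coefficients given by the rows of $E$. The vectors of the right child are formed in the same way from the $Bm$ rows of the matrices.
3. At a leaf $\{l\}$, each vector is a linear combination, with two unknown coefficients, of $V(0)$ and $V(\mathbf e_l)$. Here $\mathbf e_l$ is the $l$th unit vector.
4. In the root vector $z_{[D],1}$, all coordinates recording a violated clause are zero. The parts recording the two labels equal $z_v$ and $z_{v'}$.

Since $m\le K^4N^{o(1)}$, the whole system has polynomial size.

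*Satisfiable case.* A pure solution supplies a satisfying assignment $\omega$ of each $\Phi$. Let $\omega_I$ agree with $\omega$ on $I$ and vanish elsewhere. For a node with children $I_1,I_2$, set

$$z_{I,i}=\sigma_{I,i}V(\omega_I),\qquad M_{I,i}=\sigma_{I,i}V(\omega_{I_1})V(\omega_{I_2})^\top,$$

and use the first formula at the leaves as well. The equations hold if $\sigma_{[D]}=\mathbf e_1$ and

$$\sigma_{I_1}=E\big(\sigma_I\otimes V(\omega_{I_2})\big),\qquad\sigma_{I_2}=E\big(\sigma_I\otimes V(\omega_{I_1})\big).$$

The support of $\sigma_I$ grows by a factor of at most $w'W$ per level. Each subsystem therefore has at most

$$O(DW^2)(w'W)^{\log D}\le\exp(O((\log\log N)^4))=N^{o(1)}$$

nonzero unknowns. The total is at most $N^{14}$.

*Unsatisfiable case.* Suppose a solution has at most $K$ nonzero unknowns. We claim that each node $I$ has a set $T_I$ of at most $K$ binary strings supported on $I$ such that all $z_{I,i}$ lie in the span of $V(T_I)$. This holds at the leaves.

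At an internal node, at most $K$ of the $Bm$ listed columns are nonzero. The corresponding columns of $E$ are independent. Hence every column of every $M_{I,i}$ is a linear combination of the vectors of the left child, and lies in the span of $V(T_{I_1})$. Likewise, every row lies in the span of $V(T_{I_2})$.

It follows that $M_{I,i}$ is a linear combination of the matrices $V(\omega)V(\omega')^\top$ with $\omega\in T_{I_1}$ and $\omega'\in T_{I_2}$. By (8), $z_{I,i}=V\mu_i$ for a measure $\mu_i$ with at most $K^2$ atoms. Therefore $\|\mu_i\|_0\le\|z_{I,i}\|_0$. The union of the supports of the $\mu_i$ has at most $K$ elements, which proves the claim.

At the root, $z_{[D],1}=V\mu$ with $\|\mu\|_0\le K$. By equation 4, the restriction of $\mu$ to the strings violating any given clause has zero sketch. It vanishes by (2). Thus $z_v$ and $z_{v'}$ are sketches of measures on permitted labels, each with at most $K$ atoms, that satisfy $\mu_{v'}=\phi\mu_v$.

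Two measures with at most $K$ atoms and the same sketch are equal, by (2). Different constraints therefore give the same measure at a common view. Finally, $\sum_v\|\mu_v\|_0\le\sum_v\|z_v\|_0\le K$, which contradicts Proposition 2. ∎

### 3.4. Amplification

Ordinary self-composition attaches a new copy of the system to every unknown. We attach copies to the coordinates of sketches instead, using one sketch for each possible order of magnitude of the sparsity.

*Proof of Theorem 1.* Put $\gamma=\varepsilon/6$, and apply Proposition 3 with $c\ge90/\gamma$. Let $p_0\ge K$ be the number of unknowns, and set

$$J=\lceil\log p_0\rceil,\qquad j_0=\lfloor\log K\rfloor,\qquad R=\lceil J/\gamma\rceil,\qquad\tau=\lceil R/j_0\rceil=O(1).$$

For $j_0\le j\le J$, let $E_j$ be a matrix with $p_0$ columns satisfying (3) for $\kappa=2^j$. For some $\bar w=(\log N)^{O(1)}$, each $E_j$ has at most $\bar w$ ones per column and at most $\bar w\,2^{(1+\gamma)j}$ rows.

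We build a tree of copies of the system, each with an integer *level*. The root has level 0 and equations $Ax=b$. A copy with unknowns $x$ and level $r<R$ has one child for each $j$ and each row $i$ of $E_j$. That child has level $r+j$, new unknowns $x'$, and equations

$$Ax'=(E_jx)_i\,b.$$

Copies of level at least $R$ are leaves. The depth of the tree is at most $\tau$, and all levels are less than $R+J$. The number of unknowns is thus at most

$$p_0(\tau+1)(J\bar w)^\tau\,2^{(1+\gamma)(R+J)}\le2^{(1+5\gamma)R}.$$

Add unknowns fixed to zero until there are $p=2^{\lceil(1+5\gamma)R\rceil}$. This number is polynomial in $N$. In a solution, call a copy *active* if its multiplier of $b$ is nonzero.

If the formula is satisfiable, use a multiple of the $N^{14}$-sparse solution in every copy. An active copy then has at most $N^{14}J\bar w$ active children, and an inactive copy has none. The total support is at most

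$$N^{15(\tau+1)}\le2^{90R/c}\le p^\varepsilon,$$

where we used $\tau+1\le3R/j_0$ and $j_0\ge(c/2)\log N$.

If the formula is unsatisfiable, every active copy has $\|x\|_0>K$. For an active copy that is not a leaf, choose $j$ with $2^{j-1}<\|x\|_0\le2^j$. By (3), it has more than $2^{j-1}$ active children whose level is larger by $j$.

Give each copy the weight $2^{\text{depth}-\text{level}}$. The active children of an active copy then weigh at least as much as their parent, so the active leaves have total weight at least 1. Each weighs at most $2^{\tau-R}$. Hence every solution has at least $2^{R-\tau}>p^{1-\varepsilon}$ nonzero entries.

If the constructed system is infeasible, which Gaussian elimination detects, replace it by the No instance $x=\mathbf 1$. ∎

## 4. From linear systems to regression

### 4.1. Bounding the number of zeros

Theorem 1 forces many coordinates to be nonzero. For information criteria we need almost all of them to be nonzero.

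We use the extractors of Guruswami et al. (2009), in the following form. For every $\theta>0$ there is a constant $C\ge1$ with this property. Given integers $L\ge1$ and $L'\ge\lceil(1+\theta)L\rceil$, and given $\zeta\in(0,1/2)$, there is an explicit map

$$\mathrm{Ext}:[2^{L'}]\times[D]\to[2^L],\qquad D\le(L'/\zeta)^C,$$

such that, whenever $|U|\ge2^{\lceil(1+\theta)L\rceil}$, the image of the uniform distribution on $U\times[D]$ is within total variation distance $\zeta$ of uniform.

To control cancellations, we choose weights that exclude short cycles, in the spirit of Fenner et al. (2016).

**Proposition 4.** *Fix $0<\varepsilon<\alpha<1$. Given a nonempty rational affine space $\mathcal V\subseteq\mathbb R^p$ with $0\notin\mathcal V$, it is NP-hard to distinguish between the following cases.*

- *(Yes) Some point of $\mathcal V$ has at most $p^\alpha$ nonzero entries.*
- *(No) Every point of $\mathcal V$ has fewer than $p^{1-\alpha+\varepsilon}$ zero entries.*

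*Proof.* Choose $\theta\in(0,1)$ with

$$(1-\alpha)\frac{1+\theta}{1-\theta}<1-\alpha+\varepsilon,\tag{9}$$

and put $\gamma=\theta/(2C+2)$. Take an instance $Ax=b$ of Theorem 1 with parameter $\gamma$ and $p_0=2^L$ unknowns, where $L$ is large. Set

$$L'=\left\lfloor\frac{(1-\theta)L}{1-\alpha}\right\rfloor,\qquad p=2^{L'},\qquad\zeta=\frac{p_0^{-\gamma}}4.$$

By (9), the extractor exists for these parameters, and $2Dp_0^\gamma\le p_0^\theta$.

Call $l\in[p_0]$ *heavy* if it has more than $2Dp/p_0$ preimages. Taking $U=[p]$ shows that at most $\zeta p_0$ elements are heavy. For $i\in[p]$, let $S_i$ consist of the non-heavy values of $\mathrm{Ext}(i,\cdot)$.

Put $r=\lceil1/\theta\rceil$. Number the pairs $(i,l)$ with $l\in S_i$ by distinct integers $\nu_{il}\in[pD]$, and define

$$Y=4r(pD)^{4r}+1,\qquad w_{il}=\sum_{m=0}^{4r-1}(\nu_{il}Y)^m.$$

These weights are polynomially bounded. No nonempty signed sum of the weights of at most $4r$ distinct pairs vanishes. Otherwise, reading the sum in base $Y$ would give $\sum\pm\nu_{il}^m=0$ for all $m<4r$, contradicting the nonsingularity of Vandermonde matrices.

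With $Q=D^{2r}+1$, define

$$\beta_i(x)=\sum_{l\in S_i}Q^{w_{il}}x_l,\qquad\mathcal V=\{\beta(x):Ax=b\}.$$

The coefficients have polynomially many bits. In the Yes case, a sparse solution gives

$$\|\beta(x)\|_0\le p_0^\gamma\cdot\frac{2Dp}{p_0}\le p\,p_0^{\theta-1}\le p^\alpha.$$

In the No case, let $x$ be any solution. Its support contains more than $3\zeta p_0$ non-heavy elements. By the extractor property, fewer than $2p_0^{1+\theta}$ of the sets $S_i$ miss that support.

For every other $i$ with $\beta_i(x)=0$, the two largest terms of the sum are within a factor $D$ in absolute value. Their indices $l\ne l'$ satisfy

$$\big|\,w_{il}-w_{il'}+\log_Q|x_l|-\log_Q|x_{l'}|\,\big|\le\log_QD<\frac1{2r}.$$

Draw an edge $ll'$ for each such $i$. If the resulting multigraph had a cycle of length at most $2r$, summing around it would cancel the logarithms. This would leave a signed sum of at most $4r$ weights with absolute value less than 1, which is impossible.

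By the Moore bound, a graph on $p_0$ vertices with no such cycle has at most $p_0^{1+1/r}+p_0$ edges. Hence $\beta(x)$ has at most $4p_0^{1+\theta}$ zeros. By (9), this is less than $p^{1-\alpha+\varepsilon}$.

Finally, $0\in\mathcal V$ is possible only in the Yes case. If it occurs, replace $\mathcal V$ by $\{\mathbf e_1\}$. ∎

### 4.2. The design matrix

*Proof of Theorem 2.* Take $\mathcal V$ from Proposition 4, and let $r$ be its dimension. Since $0\notin\mathcal V$, we can compute rational linear coordinates $\tau_0,\dots,\tau_{p-1}$ on $\mathbb R^p$ in which

$$\mathcal V=\{\tau_0=1,\ \tau_i=0\text{ for all }i>r\}.$$

In the No case, let $S\subseteq[p]$ omit at least $p^{1-\alpha+\varepsilon}$ indices. No vector supported on $S$ has $\tau_0\ne0$ and $\tau_i=0$ for all $i>r$, since a multiple of it would lie in $\mathcal V$. Hence an identity $\tau_0=\sum_{i>r}c_i\tau_i$ holds on the vectors supported on $S$.

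By Cramer's rule, we can compute an integer $\Gamma$ with polynomially many bits and the following two properties. In the No case, we can take $\|c\|_2\le\Gamma$ for every such $S$. In the Yes case, some point of $\mathcal V$ with at most $p^\alpha$ nonzero entries has $\|\tau\|_2\le\Gamma$.

Put $M=4^p$ and $T=M^2\Gamma$. Choose $p+1$ observations, one for each square below, so that

$$\mathrm{RSS}(\beta)=1+M^2\Big[(1-\tau_0)^2+T^{-2}\sum_{i=1}^r\tau_i^2+T^2\sum_{i>r}\tau_i^2\Big].$$

Append zero observations to reach $n$. Then $X$ has rank $p$, the minimum of RSS is 1, and $\|y\|_2^2=1+M^2=1+1/\delta$.

In the Yes case, the sparse point has $\mathrm{RSS}\le1+M^2\Gamma^2/T^2=1+\delta$. In the No case, for every vector supported on such a set $S$, the bracket is at least

$$(1-\tau_0)^2+M^4\tau_0^2\ge1-M^{-4}.$$

Therefore $\mathrm{RSS}(\beta)\ge\|y\|_2^2-\delta$. ∎

### 4.3. Information criteria

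*Proof of Corollary 1.* Apply Theorem 2 with parameters $\alpha$ and $\varepsilon'$. Put $k=\lfloor p^\alpha\rfloor$ and $j=\lfloor p^{1-\alpha+\varepsilon'}\rfloor$. For large $p$, all five criteria satisfy $g(0)/g(p)\le16^p$.

In the Yes case, the optimum of (1) is at most $(1+\delta)/g(k)$. Suppose an algorithm has approximation ratio less than

$$\frac{g(k)}{(1+\delta)\,g(p-j)}.\tag{10}$$

It then returns a vector of objective value less than $1/g(p-j)$. Since RSS is always at least 1, this vector has more than $j$ zeros. Its RSS is less than $g(0)/g(p)\le1/\delta$. No vector has both properties in the No case. Hence every ratio below (10) is NP-hard to achieve.

For (a), take $\alpha=1/2$ and $\varepsilon'=\varepsilon/2$. The additive error corresponding to (10) is

$$\lambda(p-j-k)-n\ln(1+\delta),$$

which exceeds $\lambda(p-p^{1/2+\varepsilon})$ for large $p$.

For (b), assume $c\le1$ and let $\psi(x)=\ln(g(0)/g(x))$. For both MSE and AICc, $\psi$ is convex, $\psi(0)=0$, $\psi(p)\ge p/n$, and

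$$\frac{\psi'(p)}{\psi(p)}\le\frac1p+\frac1{n-p-1}=O(p^{-c}).$$

Take $\alpha=1-c/4$ and $\varepsilon'=c/4$, so that $j\le p^{c/2}$. By convexity, the logarithm of (10) is at least

$$\psi(p)-j\psi'(p)-\frac kp\,\psi(p)-\delta=(1-o(1))\,\psi(p).$$

This exceeds $(1-\varepsilon)\psi(p)$ for large $p$. ∎

## 5. Conclusion

Unless P = NP, when $p^\alpha$ regressors fit the data, the number that an efficient method can guarantee to discard has exponent exactly $1-\alpha$. Block deletion attains this exponent. For AIC, BIC and HQIC, it also attains the optimal additive error, up to a factor $p^\varepsilon$ in the second-order term.

These are worst-case statements. Our instances are severely ill-conditioned, so they do not conflict with the good performance of mixed-integer methods on ordinary data. We leave open whether the same trade-off holds when the condition number is polynomial in $p$.
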